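# Harmonic Representation of Toroidal Neural Fields from One Cauchy Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the representation theorem of Consagra, Gu and Zhang for deep sinusoidal neural fields on the torus. The network is treated as a single entire function of its encoding, and its Taylor series is truncated once, using Cauchy's estimate. The resulting frequency cutoff is explicit, logarithmic in the inverse tolerance, and independent of the widths, the biases and the dimension. The frequency set printed in the original statement is too small for some encodings. We prove the printed statement for exactly those encodings for which it is true, and its natural correction for all encodings.

## 1 Introduction

The subject of this note is the frequency content of a deep network on the torus $\mathbb T^D$ whose inputs are $K$ Laplace–Beltrami eigenfunctions and whose activations are sines. Consagra et al. (2025) use such *neural fields* (NFs) to model log-densities on product manifolds, with an application to brain connectivity. Their Theorem 1 explains how a small encoding can produce a rich model. Up to any tolerance $\nu$, the network is a finite sum of sinusoids whose frequencies are integer combinations of those in the encoding.

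### 1.1 Related Work

One line of work follows the frequencies through the layers. Fathony et al. (2021) do this for multiplicative filter networks, and Yüce et al. (2022) for polynomial activations. Consagra et al. (2025) adapt the method to tensor product encodings. They then replace every sine by a Taylor polynomial and propagate the errors. Their argument uses three lemmas, a corollary and an auxiliary theorem, with four separate inductions.

A second line expands sinusoidal neurons exactly in products of Bessel functions (Novello, 2022; Novello et al., 2025). This gives formulas for the amplitudes. However, truncating the expansion requires Bessel inequalities, and each further layer requires a further expansion.

Closest to our argument is that of Roddenberry et al. (2024). They observe that a network with polynomial activations is one multivariate polynomial in its first-layer features, recover the theorem of Yüce et al. from this, and discuss an extension to entire activations. We take from them the idea of treating the network as a whole. Width-independent recursive bounds on the power series of a network appear in Zhang et al. (2016), and Wang et al. (2026) apply Cauchy's inequality to holomorphic networks in order to compress them.

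### 1.2 Our Contribution

We multiply the encoding by one complex scalar $t$ and expand the output in powers of $t$. The coefficient of $t^n$ is a homogeneous polynomial of degree $n$ in the encoding, and Cauchy's estimate shows that it is $O(2^{-n})$. These two facts give both the frequencies and a cutoff that is uniform over the weights. No activation is approximated, and neither frequencies nor errors are tracked through the layers. We use no special functions and no approximation theorem.

Section 2 fixes the model and the frequency sets. Section 3 states the theorem, along with three complements that delimit the original statement and play no part in its proof. Section 4 concludes. The proofs are in Supplemental Section S1, where Section S1.1 contains the whole proof of the theorem.

## 2 Background and Models

### 2.1 Fourier Preliminaries

Let $\mathbb T^D=(\mathbb R/2\pi\mathbb Z)^D$. The *frequencies* of a continuous function $f$ are the $w\in\mathbb Z^D$ at which
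$$\hat f(w)=(2\pi)^{-D}\int_{\mathbb T^D}f(x)e^{-\mathrm i\langle w,x\rangle}dx$$
is nonzero. The encoding is $\eta=(\psi_1,\dots,\psi_K)^\intercal$, where
$$\psi_k(x)=\pi^{-D/2}\prod_{d=1}^D\cos(i_{k,d}x_d-z_{k,d}\pi/2),\qquad z_{k,d}\in\{0,1\}.$$
The integer vectors $\boldsymbol i_k=(i_{k,1},\dots,i_{k,D})$ are sampled at random, and we fix an arbitrary realization. Put $\mathcal W_k=\{(i_{k,1},\pm i_{k,2},\dots,\pm i_{k,D})\}$.

### 2.2 Network Model and Problem Formulation

The NF is $v_\theta=F\circ\eta$, where
$$h^{(0)}=u,\qquad h^{(l)}=\sin\big(W^{(l)}h^{(l-1)}+b^{(l)}\big)\quad(1\le l<L),\qquad F(u)=W^{(L)}h^{(L-1)}.\tag{1}$$
The parameter $\theta$ collects the real weights and biases. We write $|\cdot|$ for the maximum norm of a vector and for the induced matrix norm, the largest absolute row sum. Let $C_w\ge1$ bound every $|W^{(l)}|$, $1\le l\le L$. A bound in any other norm gives such a $C_w$ after multiplication by a factor depending on the widths.

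The admissible integer coefficients depend on a cutoff $M$. Let $S_0=\{0\}$ and $S_n=\{n,n-2,\dots,-(n-2)\}$ for $n\ge1$. An integer vector $c=(c_j)$ belongs to $\mathcal A$ if
$$c_j\in S_{n_j}\ \text{ for all } j,\quad\text{for some integers } n_j\ge0 \text{ with } 1\le\textstyle\sum_j n_j\le M.$$
The set $\mathcal A^{(L)}$ consists of the entrywise products of $L$ vectors from $\mathcal A$. The original definition can also be read as constraining each entry separately. That reading only enlarges the sets, and all our results hold for it too.

We distinguish two frequency sets:
$$\mathcal H^{(L)}=\Big\{\sum_{k=1}^K\sum_{w\in\mathcal W_k}c_{k,w}\,w:\ c\in\mathcal A^{(L)}\Big\},\qquad 
\mathcal H_1^{(L)}=\Big\{\sum_{k=1}^Kc_kw_k:\ c\in\mathcal A^{(L)},\ w_k\in\mathcal W_k\Big\}.$$
The second is the one printed by Consagra et al. (2025), and it allows one vector from each $\mathcal W_k$. The first allows several. This is what their product formulas generate, since multiplying $\psi_k$ by itself mixes different members of $\mathcal W_k$.

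To compare the two, let $\Sigma$ be the set of all frequencies of monomials in $\psi_1,\dots,\psi_K$, and let
$$\mathcal U=\Big\{\sum_{k=1}^Kc_kw_k:\ c_k\in\mathbb Z,\ w_k\in\mathcal W_k\Big\}.$$
Thus $\mathcal H_1^{(L)}\subseteq\mathcal U$ for every cutoff.

## 3 Representation Properties of the Neural Field

### 3.1 The Representation Theorem

As in the original proof, the tolerance $\nu$ is a bound on the uniform error. It suffices to treat $0<\nu\le1$. Define
$$B_0=2,\qquad B_l=\exp(C_wB_{l-1}),\qquad m=\big\lceil\log_2(C_wB_{L-1}/\nu)\big\rceil.\tag{2}$$
The positive integer $m$ grows as $L$ increases and as $\nu$ decreases.

**Theorem 1.** *Let $v_\theta$ be an NF of the form (1), with weights bounded by $C_w$.*

*(a) With the cutoff $M_{\nu,L}=3m$, there are real numbers $\beta_{w'}$ and $b_{w'}$, depending on $\theta$, such that*
$$\sup_{x\in\mathbb T^D}\Big|v_\theta(x)-\sum_{w'\in\mathcal H^{(L)}}\beta_{w'}\cos\big(\langle w',x\rangle+b_{w'}\big)\Big|\le\nu.\tag{3}$$

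*(b) If $\Sigma\subseteq\mathcal U$, then (3) also holds with $\mathcal H_1^{(L)}$ in place of $\mathcal H^{(L)}$, for a cutoff $M_{\nu,L}$ that depends only on $m$ and the encoding and grows with $m$.*

The bound on the biases in the original statement is not needed, and the parameters are allowed to vanish.

### 3.2 Scope of the Printed Frequency Set

The condition in part (b) is necessary, so no proof can establish the printed statement for more encodings. It holds when $D=1$ and whenever the $\boldsymbol i_k$ generate $\mathbb Z^D$, which is the typical case.

**Proposition 1.** *(a) If $\Sigma\not\subseteq\mathcal U$, then for every $L\ge2$ there are an NF with nonzero weights and biases and a $\nu>0$ for which (3), with $\mathcal H_1^{(L)}$, fails for every cutoff.*

*(b) If the $\boldsymbol i_k$ are independent and uniform on $\{1,\dots,N\}^D$ with $N\ge2$, then $\Sigma\subseteq\mathcal U$ with probability at least $1-(2N\sqrt D)^D(5/6)^K$.*

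For an instance of (a), take $K=1$ and $\psi_1=\pi^{-1}\cos x_1\cos x_2$. Then $\psi_1^3$ has the frequency $(3,1)$, which is a multiple of neither $(1,1)$ nor $(1,-1)$. For the sizes in the simulations of Consagra et al. ($N=10$, $K=128$, $D\le4$), the failure probability in (b) is below $2\times10^{-4}$.

### 3.3 Size of the Cutoff

The original theorem asserts the existence of a cutoff without prescribing its value. Its proof suggests a value, which for $L=3$ and biases bounded by $C_b$ is
$$\min\big\{M:\ (C_w+C_b)^{2M+3}/(2M+3)!<\nu\big\}.\tag{4}$$
This value cannot be retained.

**Proposition 2.** *With the cutoff (4), the bound (3) fails for some NF with $D=K=1$ and $L=3$, and some $\nu>0$.*

Our choice (2) is logarithmic in $1/\nu$, but it is a tower of exponentials in $L$. If the dependence on depth matters, the classical argument for the decay of Chebyshev coefficients (Trefethen, 2013, Chapter 8) removes the tower at the cost of a factor $K$.

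**Proposition 3.** *Let $r=(2C_w)^{-L}$. Theorem 1 also holds with*
$$m=\Big\lceil \tfrac2r\big\{\log(eC_w/\nu)+K\log(5/r)\big\}\Big\rceil.$$

## 4 Conclusion

The harmonic structure of a toroidal NF comes from two facts: the network is an entire function of its encoding, and frequencies add under multiplication. Depth enters only through the size of that function on one polydisc. The truncation step uses nothing about the torus, so it applies equally to an encoding bounded by one on any product manifold.

---

# SUPPLEMENTAL MATERIAL

## S1 Proofs

### S1.1 Proof of Theorem 1

**Truncation.** Formula (1) defines an entire function $F$ on $\mathbb C^K$. The biases are real and $|\sin z|\le e^{|\operatorname{Im}z|}$. Hence $|u|\le2$ gives $|h^{(l)}|\le B_l$ for each $l$, and so $|F(u)|\le C_wB_{L-1}$.

For $|u|\le1$, expand the entire function $t\mapsto F(tu)$ as $\sum_{n\ge0}F_n(u)t^n$. By the chain rule, $F_n$ is a homogeneous polynomial of degree $n$ with real coefficients. Cauchy's estimate on $|t|=2$ gives $|F_n(u)|\le C_wB_{L-1}2^{-n}$. Put $P=F_0+\dots+F_m$. Since $|\eta(x)|\le1$, we may take $t=1$ and $u=\eta(x)$ to obtain
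$$|v_\theta(x)-P(\eta(x))|\le C_wB_{L-1}2^{-m}\le\nu.\tag{S.1}$$

**Frequencies.** By Euler's formula, $\psi_k$ is a linear combination of the $e^{\pm\mathrm i\langle w,x\rangle}$ with $w\in\mathcal W_k$. As $\deg P\le m$, the function $P\circ\eta$ is a finite sum $\sum_{w'}a_{w'}e^{\mathrm i\langle w',x\rangle}$ in which
$$w'=\sum_{k=1}^K\sum_{w\in\mathcal W_k}c_{k,w}\,w\quad\text{for an integer vector $c$ with }\|c\|_1\le m.$$
Taking real parts gives $P(\eta(x))=\sum_{w'}|a_{w'}|\cos(\langle w',x\rangle+\arg a_{w'})$.

It remains to check that $\|c\|_1\le m$ implies $c\in\mathcal A^{(L)}$ when $M=3m$. If $c\ne0$, then $c\in\mathcal A$ because $c_j\in S_{3|c_j|}$. The same holds for the indicator vector $s$ of the support of $c$, so $c=c\cdot s\cdots s\in\mathcal A^{(L)}$. The zero vector qualifies because $0\in S_2$. This proves (a).

For (b), fix one expression $\sum_kc_kw_k$ for each element of $\Sigma$. The monomials of degree at most $m$ have finitely many frequencies, and these include all frequencies of $P\circ\eta$. Let $m'\ge m$ be the least integer that bounds $\|c\|_1$ in their expressions. By the previous paragraph, the cutoff $3m'$ suffices. ∎

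### S1.2 Proof of Proposition 1

(a) Let $w\notin\mathcal U$ be a frequency of a monomial of degree $n$. Then $n\ge1$, since $0\in\mathcal U$. By the multinomial theorem, the Fourier coefficient $q(a)$ of $\langle a,\eta\rangle^n$ at $w$ is a nonzero polynomial in $a$. Choose $a\in\mathbb R^K$ with nonzero entries and $q(a)\ne0$.

Let $g$ be the $(L-1)$-fold iterate of $y\mapsto\sin(y+1)$. It is entire, nonconstant and bounded on $\mathbb R$, so it is not a polynomial. Thus $g^{(n)}(b)\ne0$ for some $b\in(0,1)$. For real $t\ne0$, the function $v_t=g(t\langle a,\eta\rangle+b)$ is an NF with nonzero weights and biases.

The $n$-th derivative of $t\mapsto\hat v_t(w)$ at $0$ is $g^{(n)}(b)q(a)\ne0$, so $\hat v_t(w)\ne0$ for some real $t\neq0$. Since $\mathcal U=-\mathcal U$, every cosine sum $f$ over $\mathcal H_1^{(L)}$ has $\hat f(w)=0$. Hence $\sup|v_t-f|\ge|\hat v_t(w)|>0$ for every cutoff.

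(b) Let $\Gamma_k$ be the group generated by $\boldsymbol i_1,\dots,\boldsymbol i_k$. Since $\Gamma_K\subseteq\mathcal U$, it suffices to bound $\mathbb P(\Gamma_K\ne\mathbb Z^D)$. Let $E_k$ count the strict inclusions in $\{0\}=\Gamma_0\subseteq\dots\subseteq\Gamma_k$.

A proper subgroup of $\mathbb Z^D$ omits some unit vector $e_d$, so it contains no two points differing by $e_d$. It therefore contains at most a fraction $\lceil N/2\rceil/N\le2/3$ of the box. While $\Gamma_k\ne\mathbb Z^D$, the next draw thus enlarges it with conditional probability at least $1/3$. Conditioning successively gives
$$\mathbb E\big[2^{-E_K}\mathbf 1\{\Gamma_K\ne\mathbb Z^D\}\big]\le\big(\tfrac23+\tfrac13\cdot\tfrac12\big)^K=(5/6)^K.$$

The covolume of $\Gamma_k$ in its real span starts at $1$. It is always at least $1$, because its square is a positive integer Gram determinant. At most $D$ enlargements raise the rank, and each of these multiplies the covolume by at most $N\sqrt D$. Every other enlargement divides it by at least $2$. Therefore $2^{E_K}\le(2N\sqrt D)^D$, and the claim follows. ∎

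### S1.3 Proof of Proposition 2

We use the Jacobi–Anger identity $e^{\mathrm iz\sin y}=\sum_{j\in\mathbb Z}J_j(z)e^{\mathrm ijy}$, where $J_{-j}=(-1)^jJ_j$ and
$$J_j(z)=\sum_{n\ge0}\frac{(-1)^n(z/2)^{j+2n}}{n!\,(j+n)!}\qquad(j\ge0).$$
The series shows that $J_{14}(1)>0$ and that $J_p(14)\sim7^p/p!$ as $p\to\infty$.

Take $\psi_1=\pi^{-1/2}\cos x$ and $g(y)=\sin(\sin y+1)$. For $0<|b|\le\pi$, the function $v_b(x)=g(\cos x+b)$ is an NF with $L=3$, $C_w=2$ and $C_b=4$. The identity gives $\hat g(14)=J_{14}(1)\sin1\ne0$ and
$$\frac1{2\pi}\int_{-\pi}^{\pi}\hat v_b(p)\,e^{-14\mathrm ib}\,db=\hat g(14)\,\mathrm i^pJ_p(14).$$
So there is a $\kappa>0$ such that, for each large $p$, some admissible $b$ satisfies $|\hat v_b(p)|\ge\kappa7^p/p!$.

Let $p$ be a large prime and put $\nu=2\cdot6^p/p!$. Then (4) gives $M\le(p-3)/2$. Neither $p$ nor $-p$ is a product of integers of absolute value at most $M$, so $\pm p\notin\mathcal H^{(L)}$. The error in (3) is therefore at least $\kappa7^p/p!$, which exceeds $\nu$ for large $p$. ∎

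### S1.4 Proof of Proposition 3

Only the truncation step changes. Let $G(\phi)=F(\cos\phi_1,\dots,\cos\phi_K)$. For $|\operatorname{Im}z|\le1$, both $\sin z$ and $\cos z$ have modulus at most $e$, and their imaginary parts are at most $2|\operatorname{Im}z|$ in absolute value. If $|\operatorname{Im}\phi|\le r$, the pre-activations in layer $l$ therefore have imaginary parts bounded by $(2C_w)^lr\le1$, and $|G(\phi)|\le eC_w$.

Shifting each contour of integration by $\pm\mathrm ir$ gives $|\hat G(n)|\le eC_we^{-r\|n\|_1}$ for $n\in\mathbb Z^K$. Hence
$$\sum_{\|n\|_1>m}|\hat G(n)|\le eC_we^{-rm/2}\Big(\sum_{j\in\mathbb Z}e^{-r|j|/2}\Big)^K\le eC_we^{-rm/2}(5/r)^K\le\nu.$$

On real arguments $G$ is real and even in each variable. Its Fourier sum over $\|n\|_1\le m$ is therefore a real combination of the products $\prod_k\cos(n_k\phi_k)$, and so equals $P(\cos\phi_1,\dots,\cos\phi_K)$ for a real polynomial $P$ of degree at most $m$. Thus $|F-P|\le\nu$ on $[-1,1]^K$. This replaces (S.1), and the rest of Section S1.1 is unchanged. ∎
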